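# A short proof of three limit theorems for local linear M-estimators with heavy-tailed dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Chan and Zhang (2009) obtained three limit laws for the local linear M-estimator of a fixed-design regression function. In their model the errors form a moving average whose coefficients vary regularly with index $-\beta$ and whose innovations are attracted to an $\alpha$-stable law. We give a short proof of all three, for a convex loss with bounded derivative, a Riemann integrable kernel and innovations with a Lipschitz density. The limit is normal if $\beta>2/\alpha$ and $\alpha$-stable if $1/\alpha<\beta<1$. It is $\alpha\beta$-stable if $\max(1,1/\alpha)<\beta<2/\alpha$ and the coefficients are asymptotic to a multiple of $k^{-\beta}$. An elementary martingale inequality, applied one lag at a time, replaces the reduction principles for empirical processes used in the original proof. Some constants in the original statements are corrected.

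**Keywords** Heavy tails · Local linear regression · Long memory · Martingale differences · M-estimation

## 1 Introduction

Consider i.i.d. random variables $\xi_j$, $j\in\mathbf Z$, such that, as $t\to\infty$,

$$
\frac1{b(t)}\sum_{1\le j\le t}\xi_j\longrightarrow^d Z_\alpha(1),\qquad b(t)=t^{1/\alpha}L_\varepsilon(t). \tag{1}
$$

Here $0<\alpha\le2$, $L_\varepsilon$ is slowly varying, and $Z_\alpha$ is a nondegenerate strictly $\alpha$-stable Lévy process indexed by $\mathbf R$. For $\alpha<2$, (1) implies that $tP(\pm\xi_0>xb(t))\to C_\pm x^{-\alpha}$ for $x>0$, where $C_++C_->0$. The observations are

$$
Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad \varepsilon_i=\sum_{k\ge0}a_k\xi_{i-k},\qquad 1\le i\le n, \tag{2}
$$

where $a_k\sim a(k):=k^{-\beta}l(k)$, the function $l$ is positive and slowly varying, and $\alpha\beta>1$.

Peng and Yao (2004) studied least absolute deviations estimation of $m$ when the innovations are symmetric stable. Chan and Zhang (2009) treated convex losses with bounded derivative and innovations attracted to a symmetric stable law. Honda (2013) considered quantile regression with a random design.

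Such results depend on limit theorems for sums of bounded functions of $\varepsilon_i$. Normal limits were obtained by Hsing (1999) and Wu (2003), $\alpha$-stable limits by Koul and Surgailis (2001) and Wu (2003), and $\alpha\beta$-stable limits by Surgailis (2002) and, for $\alpha<1$, Honda (2009). Liu et al. (2023) derived both stable limits by a Fourier method, which Xiong et al. (2025) extended to the boundary cases. These last two papers concern integrable functions, a class that contains no nonzero monotone score.

The proof of Chan and Zhang (2009) first expands the loss by means of fractional moment estimates. Under long memory it then invokes the uniform reduction principles of Koul and Surgailis (2001) and Surgailis (2002), which carry much of the difficulty. In this paper a single approximation, Lemma 3, does the work of both stages, and it is proved in full.

The simplification comes from not losing any power of the sample size. Moment bounds of order below $\alpha$ lose a small power, which must then be recovered from a polynomial rate for the remainder. We instead bound the contribution of each lag by splitting the innovation at its natural level, using $L^2$ below that level and $L^1$ above it. These bounds add up to exactly the order of the normalization. It is therefore enough that the tail of the series in (2) tends to zero in probability. For the same reason, vanishing shifts of the errors and kernel weights can be included in the same estimate. No chaining, uniform reduction principle or decay condition on derivatives of densities is needed. The argument gives no rate for the remainder, and, like Chan and Zhang (2009), we leave out the boundary cases $\beta=1$ and $\alpha\beta=2$.

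Several ingredients are borrowed. The projection method follows Ho and Hsing (1997). The short-memory argument is essentially that of Hannan (1973); see Wu (2007) for its use in M-estimation. The two long-memory approximating sums are due to Koul and Surgailis (2001) and Surgailis (2002). Estimates related to our Lemma 2 occur in those two papers and in Liu et al. (2023). Truncation at $b(t)$ is classical, and the convexity argument is that of Pollard (1991).

Throughout, $C$ is a finite constant whose value may change, and $x\wedge y=\min(x,y)$.

## 2 Local linear M-estimator

Fix $x_0\in(0,1)$ and a bandwidth $h=h_n$ with $h\to0$ and $N:=nh\to\infty$. Let $(\widehat m(x_0),\widehat m'(x_0))$ be any minimizer over $(z_0,z_1)$ of

$$
\sum_{i=1}^n\rho\big(Y_i-z_0-z_1(x_i-x_0)\big)K\Big(\frac{x_i-x_0}{h}\Big).
$$

The proof shows that a minimizer exists with probability tending to one. Besides (1) and (2), the following conditions are in force throughout.

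1. $m$ is twice continuously differentiable near $x_0$.
2. $K\ge0$ is symmetric and Riemann integrable, vanishes outside $[-1,1]$, and has integral one.
3. $\rho$ is convex, and its right derivative $\varphi$ is bounded.
4. $\varphi_\infty(x):=E\varphi(\varepsilon_0+x)=Ax+o(x)$ as $x\to0$, with $A>0$ and $\varphi_\infty(0)=0$.
5. $\xi_0$ has a Lipschitz density.

Put $\mu_2=\int u^2K(u)\,du$ and

$$
\widehat\theta_n=\begin{pmatrix}\widehat m(x_0)-m(x_0)\\ h(\widehat m'(x_0)-m'(x_0))\end{pmatrix},
\qquad
K^*(u)=K(u)\begin{pmatrix}1\\ u/\mu_2\end{pmatrix}.
$$

In all three theorems, $\theta_n$ is a non-random bias vector, constructed in Lemma 4, that satisfies

$$
\theta_n=\tfrac12m''(x_0)\mu_2h^2\begin{pmatrix}1\\0\end{pmatrix}+o(h^2). \tag{3}
$$

**Theorem 1** *If $\beta>2/\alpha$, then $\sigma_\varphi^2=\sum_{k\in\mathbf Z}E\varphi(\varepsilon_0)\varphi(\varepsilon_k)$ converges absolutely, and*

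$$
\sqrt{nh}\,(\widehat\theta_n-\theta_n)\longrightarrow^d\mathcal N(0,\Sigma),\qquad
\Sigma=\frac{\sigma_\varphi^2}{A^2}\int K^*(u)K^*(u)^\top du .
$$

*If all $a_k\ge0$, then $\Sigma$ is positive definite.*

*Remark 1* In particular, if $h=O(n^{-1/5})$, then

$$
\sqrt{nh}\,\big(\widehat m(x_0)-m(x_0)-\tfrac12m''(x_0)\mu_2h^2\big)\longrightarrow^d\mathcal N\Big(0,\frac{\sigma_\varphi^2}{A^2}\int K^2\Big).
$$

Likewise, in the next two theorems the remainder in (3) can be dropped whenever $h^2$ times the normalizing factor is bounded. This is the bandwidth condition in Lemma 4 of Chan and Zhang (2009), with the slowly varying factors included.

**Theorem 2** *If $1<\alpha\le2$ and $1/\alpha<\beta<1$, then*

$$
\frac{(nh)^{\beta-1/\alpha}}{l(nh)L_\varepsilon(nh)}(\widehat\theta_n-\theta_n)\longrightarrow^d
\int_{\mathbf R}\int_{-1}^1K^*(y)(y-x)_+^{-\beta}\,dy\,dZ_\alpha(x),
$$

*where $(y-x)_+^{-\beta}=0$ for $y\le x$.*

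For the remaining case, let $Z^+_{\alpha\beta}$ and $Z^-_{\alpha\beta}$ be independent mean-zero stable Lévy processes with Lévy measures $\alpha\beta C_\pm x^{-1-\alpha\beta}I(x>0)\,dx$.

**Theorem 3** *If $a_k\sim C_0k^{-\beta}$ with $C_0>0$ and $\max(1,1/\alpha)<\beta<2/\alpha$, then*

$$
\frac{(nh)^{1-1/(\alpha\beta)}}{L_\varepsilon(nh)^{1/\beta}}(\widehat\theta_n-\theta_n)\longrightarrow^d
\frac{c_+}A\int_{-1}^1K^*\,dZ^+_{\alpha\beta}+\frac{c_-}A\int_{-1}^1K^*\,dZ^-_{\alpha\beta},
$$

*where*

$$
c_\pm=\int_0^\infty\varphi_\infty(\pm C_0t^{-\beta})\,dt
=\frac{C_0^{1/\beta}}\beta\int_0^\infty\varphi_\infty(\pm y)y^{-1-1/\beta}\,dy .
$$

*Remark 2* These are Theorems 1–3 of Chan and Zhang (2009). For symmetric $Z_\alpha$ with $\alpha<2$, their normalizations result from taking $b(t)$ to be the upper $1/t$-quantile of $|\xi_0|$ in Theorem 2 and of $\xi_0$ in Theorem 3. Our condition 5 is weaker than theirs, $Z_\alpha$ need not be symmetric, and Theorem 3 does not require $\alpha>1$.

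We have made explicit that $x_0$ is interior, that $A>0$ and that $K$ is Riemann integrable. Their proof divides by $A$ and replaces kernel sums by integrals over $[-1,1]$. Without some regularity, $K$ could vanish at every design point.

The printed statements also need the following corrections.

- The condition $\beta>\alpha/2$ in their Theorem 1 should read $\beta>2/\alpha$, as in their introduction. The matrix $\Sigma$ is the limit of the covariance matrices displayed there.
- The bias remainder is $o(h^2)$ before normalization, as in (3).
- The factor $h$ in the stable limits of the slope should be $1/\mu_2$, and Theorem 3 needs the factor $1/A$. Both factors are present in their equations (15) and (16).
- The Lévy measures in Theorem 3 have index $\alpha\beta$.

## 3 Auxiliary lemmas

After relabelling the innovations, we may assume that $a_0\ne0$. Let $\mathcal F_j=\sigma(\xi_i:i\le j)$ and $P_jW=E(W|\mathcal F_j)-E(W|\mathcal F_{j-1})$. We use Karamata's theorem and Potter's bounds for regularly varying functions (Bingham et al. 1987, Sect. 1.5).

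The following consequences of (1) are classical (Feller 1971, Sects. VIII.9 and XVII.5). If $\alpha>1$, then $E\xi_0=0$. If $0\le q<\alpha$, and $p>\alpha$ or $p=2$, then for all $t$ beyond some $t_0$,

$$
E\Big[\Big|\frac{\xi_0}{b(t)}\Big|^pI(|\xi_0|\le b(t))\Big]+E\Big[\Big|\frac{\xi_0}{b(t)}\Big|^qI(|\xi_0|>b(t))\Big]\le\frac Ct. \tag{4}
$$

Call $r$ *admissible* if $\alpha/2<r<\alpha$ or $r=1<\alpha$. Then (4) holds with $p=2r$ and $q=r$.

**Lemma 1** *Let $r$ be admissible. For $j$ in a finite set, let $W_j$ be $\mathcal F_j$-measurable with*

$$
E(W_j^2|\xi_j)^{1/2}\le v_j|\xi_j/b(t_j)|^r,
$$

*where $v_j\ge0$ and $t_j\ge t_0$ are constants. Then*

$$
E\Big|\sum_jP_jW_j\Big|\le C\Big(\sum_j\frac{v_j^2}{t_j}\Big)^{1/2}+C\sum_j\frac{v_j}{t_j}. \tag{5}
$$

*If there are $O(N)$ terms and all $t_j=N$, the right side is at most $C(N^{-1}\sum_jv_j^2)^{1/2}$.*

*Proof* Put $W_j'=W_jI(|\xi_j|\le b(t_j))$ and $W_j''=W_j-W_j'$. Conditioning on $\xi_j$ and using (4), we get $E(W_j')^2\le Cv_j^2/t_j$ and $E|W_j''|\le Cv_j/t_j$. The $P_jW_j'$ are orthogonal, with $\|P_jW_j'\|_2\le\|W_j'\|_2$, and $E|P_jW_j''|\le2E|W_j''|$. This gives (5). The last assertion is the Cauchy–Schwarz inequality. □

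By Fatou's lemma, (5) also holds for an infinite series that converges in probability.

Let $\varphi_k(x)=E\varphi(x+\sum_{0\le\nu<k}a_\nu\xi_{-\nu})$, so that $\varphi_0=\varphi$, and define

$$
U_{jk}=\sum_{\nu>k}a_\nu\xi_{j+k-\nu},\qquad
V_{jk}(s)=\varphi_k(s+U_{jk}+a_k\xi_j)-\varphi_k(s+U_{jk}).
$$

The first term of $V_{jk}(s)$ is $E(\varphi(\varepsilon_{j+k}+s)|\mathcal F_j)$, and the second is $\mathcal F_{j-1}$-measurable. Hence $P_jV_{jk}(s)=P_j\varphi(\varepsilon_{j+k}+s)$. By reverse martingale convergence and the zero–one law,

$$
\varphi(\varepsilon_i+s)-\varphi_\infty(s)=\sum_{k\ge0}P_{i-k}V_{i-k,k}(s)\quad\text{in }L^2. \tag{6}
$$

**Lemma 2** *The functions $\varphi_k$ and $\varphi_k'$ are bounded and Lipschitz, uniformly in $1\le k\le\infty$. There are constants $\delta_k\downarrow0$ such that, for $k\ge1$,*

$$
|V_{jk}(s)|\le C(1\wedge|a_k\xi_j|), \tag{7}
$$

$$
E\big(\{V_{jk}(s)-\varphi_\infty(a_k\xi_j)\}^2\,\big|\,\xi_j\big)^{1/2}\le C(|s|+\delta_k)(1\wedge|a_k\xi_j|). \tag{8}
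$$

*Proof* A Lipschitz density is bounded. The density $p_k$ of $\sum_{\nu<k}a_\nu\xi_{-\nu}$ is an average of translates of the density of $a_0\xi_0$, so it is bounded and Lipschitz uniformly in $k$. The measure $d\varphi$ is finite, and $\varphi_k'(x)=\int p_k(y-x)\,d\varphi(y)$. This proves the first assertion.

Consequently both $\Delta_k(u,x)=\varphi_k(u+x)-\varphi_k(u)$ and its derivative in $u$ are bounded by $C(1\wedge|x|)$. This gives (7), and also

$$
|\Delta_k(u,x)-\Delta_k(0,x)|\le C(1\wedge|u|)(1\wedge|x|).
$$

Now $V_{jk}(s)=\Delta_k(s+U_{jk},a_k\xi_j)$, where $U_{jk}$ is independent of $\xi_j$. Since $\varphi_\infty(0)=0$, we also have $\varphi_\infty(x)=E\Delta_k(U_{0,k-1},x)$. Comparing both with $\Delta_k(0,x)$ at $x=a_k\xi_j$ yields (8), with $\delta_k=\sup_{\nu\ge k-1}\|1\wedge|U_{0\nu}|\|_2$. Finally, $\delta_k\to0$ because $U_{0\nu}$ is distributed as the tail of a convergent series. □

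In particular,

$$
|\varphi_\infty(x)|\le C(1\wedge|x|),\qquad |\varphi_\infty(x)-Ax|\le C|x|^r\quad(1\le r\le2). \tag{9}
$$

A *weight* is a Riemann integrable function $w$ that vanishes outside $[-1,1]$. For $i\in\mathbf Z$, put $u_i=(i-nx_0)/N$ and $w_i=w(u_i)$. The quantities

$$
\omega_n(k)=\Big(N^{-1}\sum_j(w_{j+k}-w_j)^2\Big)^{1/2}
$$

are uniformly bounded, and

$$
\omega_n(k_n)\to0\quad\text{whenever }k_n=o(N). \tag{10}
$$

Indeed, $\omega_n(k)^2=O(k/N)$ for a step function. In general, choose a step function $\widetilde w$ for which $\lim N^{-1}\sum_j(w_j-\widetilde w_j)^2=\int(w-\widetilde w)^2$ is small, and use the triangle inequality.

We refer to the settings of Theorems 1, 2 and 3 as Cases 1, 2 and 3. Define a normalization $B_n$ and an approximating sum $T_n(w)$ as follows.

| Case | $B_n$ | $T_n(w)$ |
|---|---|---|
| 1 | $\sqrt N$ | $\sum_jw_jD_j$, where $D_j=\sum_{k\ge0}P_j\varphi(\varepsilon_{j+k})$ |
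| 2 | $Na(N)b(N)$ | $A\sum_jw_j\varepsilon_j$ |
| 3 | $b(N)^{1/\beta}$ | $\sum_jw_j\{H(\xi_j)-EH(\xi_0)\}$, where $H(x)=\sum_{k\ge0}\varphi_\infty(a_kx)$ |

Convergence of the series $D_j$ and $H$ is checked in the next proof. Comparing indices of regular variation shows that $B_n=o(N)$ in every case, and that $\sqrt N=o(B_n)$ in Cases 2 and 3.

**Lemma 3** *Let $w$ be a weight and let $\eta_n\to0$. In each of the three cases, uniformly over non-random shifts with $\sup_i|s_i|\le\eta_n$,*

$$
R_n:=\sum_iw_i\{\varphi(\varepsilon_i+s_i)-\varphi_\infty(s_i)\}-T_n(w)
\quad\text{satisfies}\quad E|R_n|=o(B_n).
$$

*In Case 1, $\|R_n\|_2=o(B_n)$ as well.*

*Proof* **Case 1.** Put $D_{jk}(s)=P_j\varphi(\varepsilon_{j+k}+s)$ and choose $q\in(2/\beta,\alpha)$. By (7), $\|D_{jk}(s)\|_2\le C\gamma_k$, where $\gamma_0=1$ and $\gamma_k=|a_k|^{q/2}$ for $k\ge1$. As $\sum\gamma_k<\infty$, the series $D_j$ converges in $L^2$. Since $\varphi$ is bounded and monotone,

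$$
\|D_{jk}(s)-D_{jk}(0)\|_2^2\le E\{\varphi(\varepsilon_0+s)-\varphi(\varepsilon_0)\}^2\le C|\varphi_\infty(s)|\le C|s|.
$$

By (6), $R_n=\sum_k\sum_j\{w_{j+k}D_{jk}(s_{j+k})-w_jD_{jk}(0)\}$. For fixed $k$ the terms are orthogonal in $j$, so

$$
N^{-1/2}\|R_n\|_2\le C\sum_{k\ge0}\min\{\gamma_k,\ \eta_n^{1/2}+\omega_n(k)\}.
$$

This tends to zero by (10) and dominated convergence.

**Case 2.** By (6) and $E\xi_0=0$,

$$
R_n=\sum_iw_i\sum_{k\ge0}P_{i-k}\{V_{i-k,k}(s_i)-Aa_k\xi_{i-k}\}.
$$

By orthogonality and Lemma 1, the lag $k=0$ contributes $O(\sqrt N+b(N))=o(B_n)$ in $L^1$. For $k\ge1$, split the expression in braces in two by adding and subtracting $\varphi_\infty(a_k\xi_{i-k})$. Fix $r\in(1,1/\beta)$. By (8) and (9), Lemma 1 applies to the two parts with the admissible exponents $1$ and $r$. At level $t$, their constants $v$ are at most $Ce_k(t)$, where

$$
e_k(t)=(\eta_n+\delta_k)|a_k|b(t)+(|a_k|b(t))^r .
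$$

Note that $a(t)b(t)$ is regularly varying with the negative index $1/\alpha-\beta$.

For each $1\le k\le N$, apply Lemma 1 to the sum over $i$, with $t=N$. Since $\eta_n\to0$, $\delta_k\to0$ and $\beta<r\beta<1$, Karamata's theorem bounds the total contribution of these lags by

$$
C\sum_{1\le k\le N}e_k(N)=o\big(Na(N)b(N)\big)+O\big(N\{a(N)b(N)\}^r\big)=o(B_n).
$$

For each $i$, apply Lemma 1 to the sum over $k>N$, with $t_{i-k}=k$. Uniformly in $k>N$ we have $e_k(k)=o(1)\,a(k)b(k)$. By Karamata's theorem again, the resulting bound is

$$
C\Big(\sum_{k>N}\frac{e_k(k)^2}k\Big)^{1/2}+C\sum_{k>N}\frac{e_k(k)}k=o\big(a(N)b(N)\big).
$$

Only $O(N)$ of the $w_i$ are nonzero, so these lags also contribute $o(B_n)$.

**Case 3.** By (9), $\sum_k|\varphi_\infty(a_kx)|\le C(1+|x|^{1/\beta})$. As $1/\beta<\alpha$, the series $H(\xi_j)$ converges in $L^1$. Thus (6) gives $R_n=\sum_{k\ge0}R_{nk}$, where

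$$
R_{nk}=\sum_jP_j\Big[w_{j+k}\{V_{jk}(s_{j+k})-\varphi_\infty(a_k\xi_j)\}+(w_{j+k}-w_j)\varphi_\infty(a_k\xi_j)\Big].
$$

Each $R_{nk}$ has $O(N)$ nonzero terms, and $E|R_{n0}|=O(\sqrt N)=o(B_n)$ by orthogonality. Choose

$$
\alpha/2<r_1<1/\beta<r_2<1\wedge\alpha .
$$

Each $r\in\{r_1,r_2\}$ is admissible and satisfies $1\wedge|x|\le|x|^r$. Also $|a_k|b(N)\le C(k/B_n)^{-\beta}$. Hence (8), (9) and Lemma 1 with $t_j=N$ give, for $k\ge1$ and both values of $r$,

$$
E|R_{nk}|\le C(k/B_n)^{-\beta r}\{\eta_n+\delta_k+\omega_n(k)\}.
$$

Writing the sum over $k=\lceil B_nt\rceil$ as an integral, we obtain

$$
\frac1{B_n}\sum_{k\ge1}E|R_{nk}|\le C\int_0^\infty(t^{-\beta r_1}\wedge t^{-\beta r_2})\{\eta_n+\delta_{\lceil B_nt\rceil}+\omega_n(\lceil B_nt\rceil)\}\,dt .
$$

The first factor is integrable because $\beta r_1<1<\beta r_2$. The second is bounded. It tends to zero for each $t$, by (10), because $B_n\to\infty$ and $B_n=o(N)$. Dominated convergence completes the proof. □

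To pass to the estimator we use the convexity lemma of Pollard (1991): random convex functions that converge pointwise in probability to a finite non-random function converge uniformly on compact sets, in probability. It has the following standard consequence (see also Hjort and Pollard 1993).

**(C)** *Let $G_n$ be random convex functions on $\mathbf R^2$, let $M$ be positive definite, and let $J_n=O_p(1)$. Suppose that $G_n(v)=\frac12v^\top Mv-v^\top J_n+o_p(1)$ for each $v$. Then $G_n$ has a minimizer with probability tending to one, and every minimizer equals $M^{-1}J_n+o_p(1)$.*

Indeed, the convexity lemma applied to $G_n(v)+v^\top J_n$ makes the expansion uniform on compact sets. With probability tending to one, $G_n$ is then larger on a circle of any given radius about $M^{-1}J_n$ than at its centre. By convexity, the minimum is attained, and only inside that circle.

**Lemma 4** *There are non-random vectors $\theta_n$ satisfying (3) such that, in each of the three cases, if $T_n(K^*)=O_p(B_n)$, then*

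$$
\frac N{B_n}(\widehat\theta_n-\theta_n)=\frac{T_n(K^*)}{AB_n}+o_p(1).
$$

*Here $T_n$ acts on each coordinate of $K^*$.*

*Proof* All sums run over the $i$ with $|u_i|\le1$, which lie in $\{1,\dots,n\}$ for large $n$. Put $K_i=K(u_i)$, $X_i=(1,u_i)^\top$ and $\Gamma=\operatorname{diag}(1,\mu_2)$. Then $N^{-1}\sum K_iX_iX_i^\top\to\Gamma$ and, uniformly in $i$,

$$
d_i:=m(x_i)-m(x_0)-m'(x_0)(x_i-x_0)=\tfrac12m''(x_0)h^2u_i^2+o(h^2).
$$

The function $\Phi(x)=\int_0^x\varphi_\infty(y)\,dy=\frac12Ax^2+o(x^2)$ is convex and differentiable. For each $v=(v_1,v_2)^\top$,

$$
\frac1{Nh^4}\sum_iK_i\{\Phi(d_i-h^2v^\top X_i)-\Phi(d_i)\}\to\frac A2v^\top\Gamma v-\frac A2m''(x_0)\mu_2v_1 .
$$

By (C), for large $n$ the left side has a minimizer, which tends to $(\frac12m''(x_0)\mu_2,0)^\top$. Let $\theta_n$ be $h^2$ times this minimizer, so that (3) holds. With $s_i=d_i-\theta_n^\top X_i=O(h^2)$, the vanishing of the gradient reads

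$$
\sum_iK_iX_i\varphi_\infty(s_i)=0. \tag{11}
$$

Let $\tau=B_n/N$, which tends to zero. The vector $(\widehat\theta_n-\theta_n)/\tau$ minimizes the convex function

$$
\begin{aligned}
G_n(v)&=\frac1{\tau B_n}\sum_iK_i\{\rho(\varepsilon_i+s_i-\tau v^\top X_i)-\rho(\varepsilon_i+s_i)\}\\
&=-\frac1{B_n}\int_0^1\sum_iK_i\,v^\top X_i\,\varphi(\varepsilon_i+s_i-y\tau v^\top X_i)\,dy .
\end{aligned}
$$

Fix $v$ and apply Lemma 3 with $w=v^\top\Gamma K^*$ and the shifts $s_i-y\tau v^\top X_i$. Its $L^1$ bound is uniform in $y$ and can therefore be integrated. Together with (11), this gives

$$
G_n(v)=-\frac{v^\top\Gamma T_n(K^*)}{B_n}-\frac1{B_n}\int_0^1\sum_iK_i\,v^\top X_i\{\varphi_\infty(s_i-y\tau v^\top X_i)-\varphi_\infty(s_i)\}\,dy+o_p(1).
$$

Since $\varphi_\infty'$ is continuous, the expression in braces equals $-(A+o(1))y\tau v^\top X_i$, uniformly in $i$ and $y$. Hence

$$
G_n(v)=\frac A2v^\top\Gamma v-\frac{v^\top\Gamma T_n(K^*)}{B_n}+o_p(1),
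$$

and (C) completes the proof. □

The last lemma is a simple instance of the results on weighted sums in Kasahara and Maejima (1988). We include its proof.

**Lemma 5** *Let $\zeta_j$ be i.i.d. and satisfy (1) with an index $\gamma\in(1,2]$, a normalization $c(t)$ and a limit process $Z$. Let $f_n$ be constant on each interval $(u_{j-1},u_j]$. Suppose that $f_n\to f$ almost everywhere and that $|f_n(x)|\le C(1+|x|)^{-\lambda}$ for some $\lambda>1/\gamma$. Then*

$$
\frac1{c(N)}\sum_jf_n(u_j)\zeta_j\longrightarrow^d\int f\,dZ .
$$

*Proof* By (1), $\psi_n(y)=N\log Ee^{\mathrm iy\zeta_0/c(N)}$ converges locally uniformly to the characteristic exponent $\psi(y)$ of $Z(1)$. Choose $r$ with $\max(1,1/\lambda)<r<\gamma$. We have $E\zeta_0=0$ and $|e^{\mathrm ix}-1-\mathrm ix|\le C(x^2\wedge|x|^r)$. Thus (4), applied to $\zeta_0$, gives $|\psi_n(y)|\le C|y|^r$ on any bounded set for large $n$. By dominated convergence, the characteristic function of the normalized sum satisfies

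$$
\exp\int\psi_n(yf_n(x))\,dx\to\exp\int\psi(yf(x))\,dx .
$$

The limit is the characteristic function of $\int f\,dZ$. □

## 4 Proofs of main results

The sum $T_n(w)$ is linear in $w$, and $N/B_n$ is the normalizing factor in each theorem. By Lemma 4 and the Cramér–Wold device, it remains to find the limit law of $T_n(w)/B_n$ for an arbitrary weight $w$.

*Proof of Theorem 1.* Write $D_{0k}=P_0\varphi(\varepsilon_k)$. By (6) and stationarity, $E\varphi(\varepsilon_0)\varphi(\varepsilon_k)=\sum_{\nu\ge0}ED_{0\nu}D_{0,\nu+k}$ for $k\ge0$. Since $\sum_k\|D_{0k}\|_2<\infty$, the series $\sigma_\varphi^2$ converges absolutely and equals $ED_0^2$.

The $D_j$ are stationary, ergodic, square integrable martingale differences. Therefore

$$
\frac1N\sum_jw_j^2D_j^2\to\sigma_\varphi^2\int w^2\quad\text{in }L^1,\qquad \frac1NE\max_jw_j^2D_j^2\to0 .
$$

The first limit follows from the mean ergodic theorem when $w^2$ is a step function, and by approximation in general. For the second, the expression is at most $\epsilon+CE[D_0^2I(CD_0^2>\epsilon N)]$ for every $\epsilon>0$. These two limits are sufficient for the martingale central limit theorem (McLeish 1974), which gives

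$$
T_n(w)/\sqrt N\longrightarrow^d\mathcal N\Big(0,\sigma_\varphi^2\int w^2\Big).
$$

This proves the convergence. The $L^2$ statement in Lemma 3 also identifies $\Sigma$ as the limiting covariance matrix of $(A\sqrt N)^{-1}\sum_iK^*(u_i)\varphi(\varepsilon_i)$.

Suppose that all $a_k\ge0$. Given $\mathcal F_{-1}$, the $D_{0k}$ are centred nondecreasing functions of $\xi_0$, so they are nonnegatively correlated. Hence $\sigma_\varphi^2\ge\sum_kED_{0k}^2=E\varphi(\varepsilon_0)^2$. If the last quantity were zero, the monotone function $\varphi$ would vanish on the open set $\{p_\infty>0\}$, and $A=\int p_\infty\,d\varphi$ would be zero. Thus $\sigma_\varphi^2>0$, and the diagonal matrix $\Sigma$ is positive definite. □

*Proof of Theorem 2.* Collecting the coefficient of each innovation, we have

$$
\frac{T_n(w)}{AB_n}=\frac1{b(N)}\sum_jf_n(u_j)\xi_j,
$$

where, for $x\in(u_{j-1},u_j]$,

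$$
f_n(x)=\frac{\sum_{k\ge0}w_{j+k}a_k}{Na(N)}
=\frac{a_0w_j}{Na(N)}+\int_0^\infty w\Big(u_j+\frac{\lceil Nt\rceil}N\Big)\frac{a_{\lceil Nt\rceil}}{a(N)}\,dt .
$$

Choose $\epsilon>0$ with $1/\alpha<\beta-\epsilon<\beta+\epsilon<1$. The ratio $a_{\lceil Nt\rceil}/a(N)$ tends to $t^{-\beta}$, and by Potter's bounds its modulus is at most $C(t^{-\beta-\epsilon}+t^{-\beta+\epsilon})$. The argument of $w$ is within $2/N$ of $x+t$, so for large $n$ the integrand vanishes unless $|x+t|\le2$. Moreover, $w$ is continuous almost everywhere and $Na(N)\to\infty$. It follows that $|f_n(x)|\le C(1+|x|)^{-(\beta-\epsilon)}$ and, by dominated convergence,

$$
f_n(x)\to\int_0^\infty w(x+t)t^{-\beta}\,dt=\int_{-1}^1w(y)(y-x)_+^{-\beta}\,dy .
$$

Lemma 5 with $\zeta_j=\xi_j$ gives the result. □

*Proof of Theorem 3.* By (9) and dominated convergence, with majorant $C(1\wedge t^{-\beta})$, as $x\to\infty$,

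$$
x^{-1/\beta}H(\pm x)=o(1)+\int_0^\infty\varphi_\infty\big(\pm x\,a_{\lceil x^{1/\beta}t\rceil}\big)\,dt\to c_\pm .
$$

Here $c_-<0<c_+$, because $\varphi_\infty$ is nondecreasing, $\varphi_\infty(0)=0$ and $A>0$. Put $\zeta_j=H(\xi_j)-EH(\xi_0)$ and $c(t)=b(t)^{1/\beta}$. Since $H$ is locally bounded, the tail limits for $\xi_0$ give

$$
tP(\pm\zeta_0>xc(t))\to C_\pm(x/|c_\pm|)^{-\alpha\beta},\qquad x>0 .
$$

These are the tails of the Lévy measure of $Z=c_+Z^+_{\alpha\beta}+c_-Z^-_{\alpha\beta}$. For centred i.i.d. variables with such tail limits and index $\alpha\beta\in(1,2)$, the classical stable limit theorem (Feller 1971, Sect. XVII.5) states that $c(t)^{-1}\sum_{1\le j\le t}\zeta_j\to^dZ(1)$. Lemma 5 with $f_n(u_j)=w_j$ now yields $T_n(w)/B_n\to^d\int w\,dZ$, which proves the theorem. □
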